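# Analysis of the $(\mu/\mu_I,\lambda)$-$\sigma$-Self-Adaptation Evolution Strategy with Repair by Projection on Narrow High-Dimensional Cones: Limiting Rate and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\mu/\mu_I,\lambda)$-$\sigma$-self-adaptation evolution strategy with repair by projection is analyzed on the problem of minimizing $x_1$ over the cone $x_1\ge\sqrt\xi\,\|(x_2,\dots,x_N)\|$. All results are proved for the stochastic algorithm itself. The population sizes $\mu<\lambda$, $\lambda\ge3$, are fixed, $N$ and $\xi$ tend to infinity, and the learning parameter satisfies $N\tau^2\to\alpha\in(0,\infty)$. A threshold is found at $\xi/N=1/c_{\mu/\mu,\lambda}^2$. If $\xi/N$ has a limit below it, the stationary law of the normalized mutation strength and the normalized almost sure rate of convergence or divergence have explicit limits. Sufficient conditions for convergence are given. In contrast to the known sphere model prediction, the limit law is not a point mass, and the rate in general depends on $\xi/N$. If $\xi/N$ has a limit above the threshold, the exact optimizer is hit after $O(N)$ expected generations from any start with $\sigma\ge x_1/N$. Below the threshold, this takes $e^{\Omega(\sqrt N)}$ generations with high probability from any start with $\sigma\le x_1/\sqrt N$.

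## I. Introduction

Model problems show how constraint handling interacts with mutation strength control in evolution strategies (ESs). Their analysis usually rests on approximations, so the resulting parameter recommendations are reliable only where these approximations hold. Proofs for the actual algorithm can mark out that range and reveal what happens beyond it.

Arnold [1] studied a $(1,\lambda)$-ES with resampling on a linear objective function in a cone. Spettel and Beyer considered repair by projection with $\sigma$-self-adaptation ($\sigma$SA), first without recombination [2] and then with it [3]. The latter is the closest earlier work. It uses $\sigma^*=N\sigma/r$, where $r$ is the distance from the cone axis. Fluctuations are neglected, $N$ and $\xi$ are taken to be large, and $\sigma^{*2}\ll N$ is assumed. With $\alpha=N\tau^2$, its main result is the steady state

$$
\sigma^*_{ss}=\sqrt{1+\xi}\,a_{ss},\qquad \varphi^*_{ss}=ca_{ss}-\frac{a_{ss}^2}{2\mu},\qquad a_{ss}^2=2\mu(1-\alpha)c\,a_{ss}+2\mu\alpha\big(\tfrac12+e^{1,1}\big). \tag{1}
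$$

Here $a_{ss}>0$, $\varphi^*_{ss}/N$ is the convergence rate, and $c=c_{\mu/\mu,\lambda}$ and $e^{1,1}=e^{1,1}_{\mu,\lambda}$ are the progress coefficients in (5). The predicted rate is that of the sphere model for every $\xi$. Steady state analyses of cumulative step size adaptation [4] and of Meta-ESs [5] followed. On the sphere, the fluctuations of $\sigma^*$ have been treated approximately in [6, Ch. 7] and [7].

Rigorous results for comma strategies mostly use a normalized Markov chain. Auger [8] applied this method to the $(1,\lambda)$-$\sigma$SA-ES on the sphere. Touré, Auger, and Hansen [9] proved that a rate exists for recombinative strategies with other step size rules on smooth scaling-invariant functions. Gissler [10] proved positivity of such a rate on quadratics for small learning rates, and local convergence on more general functions. A single linear constraint with resampling is covered in [11]. To my knowledge, no rigorous rate was available for projection onto a cone.

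Throughout this paper, $1\le\mu<\lambda$ and $\lambda\ge3$ are fixed, and $(N,\xi,\tau)$ runs through a sequence with

$$
N\to\infty,\qquad \xi\to\infty,\qquad N\tau^2\to\alpha\in(0,\infty),\qquad \xi/N\to\kappa\in[0,\infty]. \tag{2}
$$

The growth of $\xi$ may be arbitrarily slow. The following is proved.

- For large $N$, the ES has an almost sure rate $\gamma_N$ that does not depend on the start (Theorem 1).
- For $\kappa<1/c^2$, the stationary mutation strength, the distance from the cone boundary, and $N\gamma_N$ are determined in the limit (Theorem 2). This replaces (1) by an asymptotically exact result and extends it to $\xi$ of order $N$. The limiting rate is positive if, for example, $\alpha\le1$ and $c^2\ge\frac12+e^{1,1}$ (Proposition 1).
- The value $\kappa=1/c^2$ separates fast from slow arrival at the exact optimizer (Theorem 3).

Sections II and III define the problem and the algorithm. Section IV proceeds from a single generation to the long-term dynamics. Section V compares the results with (1). The one-generation calculations are collected in the appendices.

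## II. Optimization Problem

Let $n=N-1$ and $\delta=\xi^{-1/2}$. A point is written as $\mathbf x=(x,\mathbf r)\in\mathbb R\times\mathbb R^n$, with $r=\|\mathbf r\|$. The task is to minimize $f(\mathbf x)=x$ subject to $r\le\delta x$. The optimizer is the apex $\mathbf 0$.

The Euclidean projection of $(\tilde x,\tilde{\mathbf r})$ onto the cone is known in closed form [3, App. A]. With $t_+=\max(t,0)$, its first coordinate is

$$
q=\max\Big\{0,\ \tilde x,\ \frac{\tilde x+\delta\tilde r}{1+\delta^2}\Big\}=\Big(\tilde x+\frac{\delta}{1+\delta^2}(\tilde r-\delta\tilde x)_+\Big)_+ . \tag{3}
$$

Its radial part has the direction of $\tilde{\mathbf r}$ and the length $\min(\tilde r,\delta q)$. For $y\ge0$, (3) gives

$$
q\le y\iff \tilde x\le y-\delta(\tilde r-\delta y)_+ . \tag{4}
$$

## III. Algorithm

The strategy is that of [3]. It starts from a feasible $\mathbf x^{(0)}$ and $\sigma^{(0)}>0$. One generation maps $(\mathbf x,\sigma)$ to $(\mathbf x',\sigma')$ as follows.

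1. For $l=1,\dots,\lambda$, draw independent standard normal $\eta_l\in\mathbb R$, $z_l\in\mathbb R$, and $\mathbf w_l\in\mathbb R^n$.
2. Set $\sigma_l=\sigma e^{\tau\eta_l}$, $\tilde x_l=x+\sigma_lz_l$, and $\tilde{\mathbf r}_l=\mathbf r+\sigma_l\mathbf w_l$.
3. Project each offspring onto the cone. Its fitness is the value $q_l$ from (3).
4. Select the $\mu$ offspring with the smallest fitness, breaking ties uniformly at random.
5. Let $\mathbf x'$ be the arithmetic mean of the selected projected points and $\sigma'$ the arithmetic mean of their $\sigma_l$.

By (4), ties almost surely occur only among offspring at the apex. A mean over the selected offspring is denoted by $\langle\cdot\rangle$.

## IV. Theoretical Analysis

### A. The Markov Chain Approach

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $z_{1:\lambda}<\dots<z_{\lambda:\lambda}$ be the ordered $z_l$, and put $\bar z=\frac1\mu\sum_{i\le\mu}z_{i:\lambda}$. Define

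$$
c=-\mathrm E\bar z>0,\qquad e^{1,1}=\frac1\mu\sum_{i\le\mu}\mathrm E z_{i:\lambda}^2-1,\qquad \beta=e^{1,1}+\frac12-\frac1{2\mu}. \tag{5}
$$

**Lemma 1.** $\beta>0$.

The proof is in Appendix A.

By rotation and scale invariance, $(x/\sigma,r/\sigma)$ is a homogeneous Markov chain, as in [8], [9]. Its value is called the state. It is described by

$$
h=\frac{x}{n\sigma},\qquad a=\frac1h,\qquad v=\frac{\xi r^2}{x^2}\in[0,1], \tag{6}
$$

with $a=\infty$ and $v=1$ at the apex. The normalization of [3] is $\sigma^*=(N/n)\,a\sqrt{\xi/v}$. Further, let $\kappa_N=\xi/n$ and $\epsilon=\delta+n^{-1/2}$, so that $\epsilon\to0$.

The following conventions are used.

- In one-generation statements, lengths are scaled so that the current $\sigma$ equals $1$, and $\mathrm E$ is conditional on the state. A prime on a variable marks its next value, and $\Delta$ marks its increment.
- Constants $C$ and $k_i>0$ may depend on $\mu$, $\lambda$, the sequence (2), and fixed auxiliary parameters. They do not depend on $N$ or on the state. The meaning of "large $N$" does not depend on the state either.
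- $X=O(t)$ means $(\mathrm E|X|^p)^{1/p}\le C_pt$ for every $p\in[1,\infty)$. Such bounds can be multiplied, and they are preserved by maxima over the offspring or over sets of offspring.
- Terms $o(1)$ are uniform over the states under consideration.

Let $T$ be the first generation in which the parent is the apex. Suppose that a function $W\ge0$ of the state satisfies $\mathrm E\Delta W\le-k<0$ outside a set $\mathcal S$ and $\mathrm E\Delta W\le C$ on $\mathcal S$. Suppose also that $\Pr[x'=0]\ge p_0>0$ on $\mathcal S$. Then $W+\frac{C+k}{p_0}\mathbf 1\{x>0\}$ has expected increment at most $-k$ off the apex. Optional stopping gives

$$
\mathrm ET\le\frac1k\Big(W^{(0)}+\frac{C+k}{p_0}\Big). \tag{7}
$$

### B. The Microscopic Aspects

Feasible and infeasible offspring are treated together. With $\sigma=1$, put

$$
\bar r=\sqrt{r^2+n},\quad \hat r=\sqrt{r^2+n/\mu},\quad \vartheta=\min\Big(1,\frac{\delta x}{\bar r}\Big),\quad b=\frac{\delta(\bar r-\delta x)_+}{1+\delta^2},\quad B=\min(a,\delta\sqrt n). \tag{8}
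$$

The number $b$ is the typical loss of fitness caused by repair. Since $r\le\delta x$, one has $\bar r-\delta x\le\min(\sqrt n,\,n/(2\delta x))$. Hence $0\le b\le B$.

#### 1) The Change of Position

Write $D=x'-x$.

**Lemma 2.** In all states,

$$
q_l=\big(x+b+z_l+O(\epsilon)\big)_+, \tag{9}
$$

$$
D=\frac1\mu\sum_{i\le\mu}(x+b+z_{i:\lambda})_+-x+O(\epsilon), \tag{10}
$$

$$
r'=\vartheta\hat r+O(1+\delta b). \tag{11}
$$

In particular, $q_l-x$ and $D$ are $O(1+b)$, and $D\ge b+\bar z+O(\epsilon)$. For fixed $A$ and $a\le A$, the positive parts in (9) and (10) can be omitted, and $\mathrm ED=b-c+o(1)$.

The proof is in Appendix B.

#### 2) The Self-Adaptation Response

Let $\Lambda=\ln(\sigma'/\sigma)$, $\psi_1=n\mathrm E\Lambda$, and $\psi_2=n\mathrm E\Lambda^2$.

**Lemma 3.** In all states, $|\Lambda|\le\tau\max_l|\eta_l|$ and

$$
-C(1+B)\le\psi_1\le C. \tag{12}
$$

Fix $A,b_0>0$. For $a\le A$,

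$$
\psi_2=\alpha/\mu+o(1),\qquad |\psi_1-\alpha\beta|\le Ca+o(1). \tag{13}
$$

For $a\le A$ and $b\ge b_0$,

$$
\psi_1=\alpha\big(\beta-c\,\delta n/\bar r\big)+o(1). \tag{14}
$$

The proof is in Appendix C. By Lemmas 1–3, there is $h_1\ge2$ such that, for large $N$,

$$
\mathrm ED-h\psi_1\le-\tfrac34\alpha\beta h\qquad\text{for }h\ge h_1. \tag{15}
$$

#### 3) The Change of a Function of the State

**Lemma 4.** In all states, $\Delta h=O((1+h)/\sqrt n)$ and $(1+h)/(1+h')=O(1)$. Let $p\in[0,1]$, and let $F\in C^3[0,\infty)$ be fixed with $|F^{(j)}(h)|\le C(1+h)^{p-j}$ for $j=1,2,3$. Then

$$
n\mathrm E\Delta F(h)=F'(h)(\mathrm ED-h\psi_1)+\frac{\psi_2}{2}\big(hF'(h)+h^2F''(h)\big)+O\big(\epsilon(1+h)^p\big). \tag{16}
$$

The same holds with $h$ and $D$ replaced by $\hat h=(x+\delta r)/(n\sigma)$ and $\hat D=D+\delta(r'-r)$.

The proof is in Appendix D. The term with $F''$ is the contribution of the fluctuations. By (13), it does not vanish as $N\to\infty$.

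### C. The Evolution Dynamics with Fluctuations

#### 1) Existence of the Rate

Projection sends a set of positive volume to the apex. The chain therefore regenerates there, which makes a separate irreducibility analysis unnecessary.

**Theorem 1.** Assume (2). For large $N$, the chain has a unique stationary law $\pi_N$. Put $\gamma_N=-\mathrm E_{\pi_N}[\psi_1]/n$. From every start, almost surely,

$$
\lim_{g\to\infty}\frac1g\ln\sigma^{(g)}=\limsup_{g\to\infty}\frac1g\ln f(\mathbf x^{(g)})=-\gamma_N .
$$

The upper limit cannot be replaced by a limit, because the parent visits the apex infinitely often.

*Proof.* Let $p=\min(1,\mu\beta)$. Choose a smooth $V\ge0$ that vanishes on $[0,1]$ and equals $h^p$ on $[2,\infty)$. For $h\ge h_1$, (13), (15), and (16) give

$$
n\mathrm E\Delta V\le ph^p\Big(-\frac34\alpha\beta+\frac{p\alpha}{2\mu}+o(1)\Big)\le ph^p\Big(-\frac{\alpha\beta}4+o(1)\Big).
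$$

For $h\le h_1$, the right side of (16) is bounded. Thus, in all states,

$$
n\mathrm E\Delta V\le C-k_1V. \tag{17}
$$

Fix a large $N$. On $\mathcal S=\{k_1V\le C+1\}$, both $x/\sigma$ and $r/\sigma$ are bounded. There, all offspring are projected to the apex if all $|\eta_l|$ and $\|\mathbf w_l\|$ are at most $1$ and all $z_l$ lie below a suitable bound. This event has a fixed positive probability. By (7) with $W=nV$, the apex is reached from every state in finite mean time. By (17), the mean return time is finite as well.

A chain that reaches one state almost surely from everywhere, and returns to it in finite mean time, has a unique stationary law. Time averages of bounded functions converge almost surely to their stationary means from every start [12, Chs. 10 and 17].

For fixed $N$, the function $\psi_1$ is bounded, and the variables $\Lambda-\psi_1/n$ are martingale differences with bounded variance. Hence $g^{-1}\ln\sigma^{(g)}\to-\gamma_N$.

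By (17), $\limsup_g\mathrm EV(h^{(g)})\le C/k_1$. The Borel–Cantelli lemma then gives $h^{(g)}\le g^{2/p}$ eventually, so the upper limit is at most $-\gamma_N$. On the other hand, $x'\ge\sigma'$ whenever all $z_l\ge1$, and this happens infinitely often. Equality follows. ∎

Applying the convergence of time averages to truncations of $V$ also gives $\mathrm E_{\pi_N}V\le C/k_1$, uniformly in $N$.

#### 2) The ES in the Stationary State

For $u\ge0$, define

$$
v_*(u)=\tfrac12\Big(1-u+\sqrt{(1-u)^2+4u/\mu}\Big),\qquad \rho(u)=\sqrt{u+v_*(u)}. \tag{18}
$$

The number $v_*$ is the positive root of $v(v+u)=v+u/\mu$, so $\rho^2-1=u/(\mu v_*)$. One has $v_*(0)=1$ and $v_*(\infty)=1/\mu$. Since $(u-1+2/\mu)^2\le(1-u)^2+4u/\mu$, the derivative of $v_*$ lies in $[-1,0]$. Thus $\rho$ is nondecreasing and $\rho\ge1$.

With $v_*$ and $\rho$ evaluated at $u=\kappa a^2$, put

$$
b_\kappa(a)=\frac{a}{\mu v_*(1+\rho)},\qquad d_\kappa(a)=\frac a\rho,\qquad m(a)=\alpha\big(\beta-c\,d_\kappa(a)\big)+a\big(c-b_\kappa(a)\big). \tag{19}
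$$

For $\kappa>0$, one has $b_\kappa=(\rho-1)/(\kappa a)$. As $a\to\infty$, both $b_\kappa$ and $d_\kappa$ tend to $\kappa^{-1/2}$, read as $\infty$ for $\kappa=0$. If $\kappa<1/c^2$, then $m(0+)=\alpha\beta>0$ and $m(\infty)=-\infty$. Therefore

$$
p_{\kappa,\alpha}(a)\propto\frac1a\exp\Big(\frac{2\mu}{\alpha}\int_1^a\frac{m(t)}t\,\mathrm dt\Big) \tag{20}
$$

defines a probability density on $(0,\infty)$. Expectation under it is denoted by $\mathrm E_*$.

**Theorem 2.** Assume (2) with $\kappa<1/c^2$. Under $\pi_N$, the variable $a$ converges in law to $p_{\kappa,\alpha}$, and $(v-v_*(\kappa_Na^2))/\kappa_N\to0$ in probability. Moreover,

$$
N\gamma_N\ \to\ \varphi^*(\kappa,\alpha):=\alpha\,\mathrm E_*\big[c\,d_\kappa(a)-\beta\big]=\mathrm E_*\big[a(c-b_\kappa(a))\big]. \tag{21}
$$

*Proof.* The argument follows the standard scheme of stochastic averaging [13]: tightness, control of the fast variable $v$, and identification of the limit. Each step uses that a bounded function has mean increment zero under $\pi_N$.

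*Step 1: The region near the apex is negligible.* Put

$$
G=\delta\big[(\bar r-\delta x)_++\vartheta\hat r-r\big].
$$

Lemma 2 and $b=\delta(\bar r-\delta x)_+-\delta^2b$ give

$$
\mathrm E\hat D\ge G-c-C\epsilon(1+B).
$$

Using $(\bar r-\delta x)_+=(1-\vartheta)\bar r\ge(1-\vartheta)\hat r$ and $r\le\delta x$, one obtains

$$
G\ge\delta(\hat r-r)\ge\frac{\delta n/\mu}{2\delta x+\sqrt n}\ge\frac B{3\mu}.
$$

Using $\bar r\ge\sqrt n$ instead, one obtains

$$
G\ge\delta(\sqrt n-2\delta x)=\kappa_N^{-1/2}-2h/\kappa_N .
$$

Recall that $B=\min(1/h,\kappa_N^{-1/2})$. If $\kappa=0$, then $B\ge6\mu c$ for small $h$ and large $N$, and the first bound yields $G-c\ge B/(6\mu)$. If $0<\kappa<1/c^2$, then $B$ is bounded, and the second bound keeps $G-c$ above a positive constant for small $h$. In both cases there are $h_2,k_2>0$ such that, for large $N$,

$$
B\ge c\quad\text{and}\quad\mathrm E\hat D\ge k_2B\qquad\text{for }h\le h_2 .
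$$

Choose a smooth $F_1$ with $0\le F_1'\le1$, $F_1'=1$ on $[0,2]$, and $F_1'=0$ on $[3,\infty)$. For fixed $0<\theta\le h_2/3$, put $F_\theta(t)=\theta F_1(t/\theta)$. Since $h\le\hat h\le2h$ and $\psi_1,\psi_2\le C$, Lemma 4 gives

$$
n\mathrm E\Delta F_\theta(\hat h)\ge k_2B\,\mathbf 1\{h\le\theta\}-C\theta-o(1),
$$

where $C$ does not depend on $\theta$. Integration against $\pi_N$ yields

$$
\limsup_N\mathrm E_{\pi_N}\big[(1+B)\mathbf 1\{h\le\theta\}\big]\le C\theta. \tag{22}
$$

Together with $\mathrm E_{\pi_N}V\le C$, this shows that every limit point of the laws of $a$ on $[0,\infty]$ is carried by $(0,\infty)$.

*Step 2: The distance from the boundary.* Put $u=\kappa_Na^2=n/(\delta x)^2$ and $W=|v-v_*(u)|\le1$. Consider the map

$$
M_u(v)=\frac{v+u/\mu}{\max(1,v+u)} .
$$

It fixes $v_*$ and satisfies $|M_u(v)-v|\le u$ on $[0,1]$. Its slope is $1$ where $v+u<1$ and lies in $[0,1-1/\mu]$ elsewhere. Since $\rho^2\ge1+u/\mu$, the second region contains all $v\ge v_*-u/\mu$. Hence

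$$
|M_u(v)-v_*(u)|\le W-\tfrac1\mu\min(W,u/\mu). \tag{23}
$$

Fix $A>1$ and let $h\in[1/(2A),2A]$. Then

$$
\Big(\frac{\vartheta\hat r}{\delta x}\Big)^2=M_u(v),\qquad \frac1{\delta x}=a\delta\kappa_N,\qquad \Big|\sqrt{v'}-\frac{r'}{\delta x}\Big|\le\frac{|D|}x=O(1/n).
$$

As $1/n=\delta^2\kappa_N$, (11) gives $v'=M_u(v)+O(\delta\kappa_N)$.

On the event $h'\ge1/(4A)$, the Lipschitz bound for $v_*$ gives $|v_*(u')-v_*(u)|\le C\kappa_N|\Delta h|$. By Lemma 4, the complementary event has probability $O(n^{-j})$ for every $j$. Therefore

$$
W'=|M_u(v)-v_*(u)|+O(\epsilon\kappa_N),\qquad \Delta W=O(\kappa_N).
$$

Let $\chi(h)\in[0,1]$ be smooth and supported in $[1/A,A]$. Write

$$
\Delta(\chi W)=\chi\,\Delta W+W\Delta\chi+\Delta\chi\,\Delta W .
$$

The three terms are bounded as follows.

- By (23), the first has mean at most $-\frac1\mu\chi\min(W,u/\mu)+C\epsilon\kappa_N$.
- By (16), the second has mean at most $C/n=C\delta^2\kappa_N$.
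- The third is $O(n^{-1/2}\kappa_N)$ if $h\in[1/(2A),2A]$. For other $h$, it is at most $1$ in absolute value and vanishes unless $|\Delta h|\ge(1+h)/C$. That event has probability $O(n^{-2})$.

Integration against $\pi_N$ gives

$$
\mathrm E_{\pi_N}\big[\chi\min(W/\kappa_N,\,a^2/\mu)\big]\le C\epsilon .
$$

Since $A$ and $\chi$ are arbitrary, Step 1 shows that $W/\kappa_N\to0$ in probability.

*Step 3: The limit law.* By (8),

$$
(1+\delta^2)b=\frac{(\sqrt{v+u}-1)_+}{\kappa_Na},\qquad \frac{\delta n}{\bar r}=\frac a{\sqrt{v+u}} .
$$

Also $|\sqrt{v+u}-\rho(u)|\le W$. The functions in (19) are jointly continuous in $(\kappa,a)$. Thus $b-b_\kappa(a)$ and $\delta n/\bar r-d_\kappa(a)$ tend to $0$ in probability. Since $b_\kappa>0$, (14) applies. Consequently, in probability under $\pi_N$,

$$
\mathrm ED-(b_\kappa(a)-c)\to0,\qquad \psi_1-\alpha(\beta-c\,d_\kappa(a))\to0,\qquad \psi_2\to\alpha/\mu .
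$$

All these quantities are bounded when $a$ lies in a compact subset of $(0,\infty)$.

Let $\nu$ be a limit point of the laws of $y=\ln a$. Apply (16) to $F(h)=\Theta(-\ln h)$ with $\Theta\in C_c^\infty(\mathbb R)$, integrate against $\pi_N$, and pass to the limit. This gives

$$
\int\Big(m(e^y)\Theta'(y)+\frac{\alpha}{2\mu}\Theta''(y)\Big)\,\nu(\mathrm dy)=0 .
$$

Let $\Psi$ be a primitive of $\frac{2\mu}\alpha m(e^y)$. In the sense of distributions, the last identity says that $\nu'-\Psi'\nu$ is a constant $J$. Equivalently, $(e^{-\Psi}\nu)'=Je^{-\Psi}$. The function $e^{-\Psi}$ is nonintegrable at both ends of the real line, so $\nu\ge0$ forces $J=0$. Hence $\nu$ is proportional to $e^\Psi\mathrm dy$, which is (20).

*Step 4: The rate.* By (12) and (22), $\psi_1$ is uniformly integrable under the laws $\pi_N$. Step 3 therefore gives

$$
-\mathrm E_{\pi_N}\psi_1\to\alpha\,\mathrm E_*[c\,d_\kappa-\beta].
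$$

Finally, $\int\Psi'e^\Psi\,\mathrm dy=0$ means $\mathrm E_*m=0$, which is the second equality in (21). ∎

#### 3) The Time to Reach the Optimizer

When the mutations are much longer than the local radius of the cone, repair costs about $\sigma\sqrt{N/\xi}$ in fitness, while selection gains about $c\sigma$. The next theorem shows that this balance decides how soon the apex is found.

**Theorem 3.** Assume (2), and let $N$ be large.

(a) If $1/c^2<\kappa\le\infty$, then from every start with $x^{(0)}>0$,

$$
C^{-1}L\le\mathrm ET\le CL,\qquad L=1+N\ln\Big(1+\frac{x^{(0)}}{N\sigma^{(0)}}\Big).
$$

(b) If $\kappa<1/c^2$, there is a constant $k>0$ with the following property. From every start with $\sigma^{(0)}\le x^{(0)}/\sqrt N$, the probability that any repaired offspring of the first $e^{k\sqrt N}$ generations equals the optimizer is at most $e^{-k\sqrt N}$.

*Proof of (a).* Here $b\le B\le\delta\sqrt n\le c-3k_3$ for some $k_3>0$. Thus $|\mathrm ED|$, $|\psi_1|$, and $\psi_2$ are bounded over all states. By (10), there is a constant $x_0$ with $\mathrm ED\le-2k_3$ for $x/\sigma\ge x_0$. Choose $h_0\in(0,1)$ such that $h_0(|\psi_1|+\psi_2)\le k_3$ in all states.

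Let $j\ge0$ be a smooth function that vanishes near $0$, equals a constant $j_0\ge1$ on $[h_0,h_1]$, is at least $1$ beyond $h_1$, and equals $1$ beyond $2h_1$. Define

$$
F(0)=0,\qquad F'(h)=\exp\Big(-\int_0^h\frac{j(t)}t\,\mathrm dt\Big).
$$

Then $F'$ lies between two positive multiples of $1/(1+h)$. Lemma 4 with $p=0$ gives

$$
n\mathrm E\Delta F=F'(h)\Big[\mathrm ED-h\psi_1+\tfrac12h(1-j(h))\psi_2\Big]+o(1).
$$

The bracket is bounded above in three ranges.

- For $h\le h_0$ and $x/\sigma\ge x_0$, it is at most $-k_3$.
- For $h_0\le h\le h_1$, it is at most $-1$ by (13), once $j_0$ is chosen large enough.
- For $h\ge h_1$, it is at most $-\frac34\alpha\beta h$ by (15).

Hence $n\mathrm E\Delta F\le-k_4$ outside $\mathcal S=\{x/\sigma<x_0\}$, and $n\mathrm E\Delta F\le C$ on $\mathcal S$. On $\mathcal S$, (9) gives

$$
\Pr[x'=0]\ge\Phi(-x_0-c-1)^\lambda-o(1).
$$

The upper bound follows from (7) with $W=nF$.

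For the lower bound, Lemma 4 gives $|\mathrm E\Delta\ln(1+h)|\le C/n$ and $\mathrm E|\Delta\ln(1+h)|\le C$. Since $\mathrm ET<\infty$, optional stopping yields $\ln(1+h^{(0)})\le C\,\mathrm ET/n$. In addition, $T\ge1$.

*Proof of (b).* An exponential drift argument in the manner of Hajek [14] is applied to $H=x/\sigma$. Let

$$
U=\max_l(|\eta_l|+|z_l|),\qquad \mathcal G=\{U\le k_5\sqrt n\}.
$$

Choose $k_5\le1/8$ so small that $e^{\tau U}\le4/3$ on $\mathcal G$. The complement of $\mathcal G$ has probability at most $Ce^{-k_5^2n/8}$.

On $\mathcal G$, one has $q_l\ge\tilde x_l\ge H-\frac43U$. Hence, on $\mathcal G$, no offspring reaches the apex if $H>\sqrt n/4$, and $H\ge\sqrt n$ implies $H'\ge\sqrt n/2$.

Now let $H\le\sqrt n$. Since $\kappa<1/c^2$, there is $k_6>0$ with

$$
b\ge\frac{1-\delta}{1+\delta^2}\,\delta\sqrt n\ge c+2k_6 .
$$

Put

$$
D_0=\min(D,\ c+2k_6+\bar z),\qquad X=(H+D_0)e^{-\Lambda}-H .
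$$

Then $X\le\Delta H$. Lemma 2 gives $D_0=c+2k_6+\bar z+O(\epsilon)$, so $X=O(1)$. From $e^{-\Lambda}-1\ge-\Lambda$ and $\psi_1\le C$, it follows that $\mathrm EX\ge2k_6-o(1)$. Thus $\mathrm E[X\mathbf 1_{\mathcal G}]\ge k_6$. On $\mathcal G$, moreover, $|X|\le C(1+U)$. For a small fixed $\theta>0$, Taylor's formula gives

$$
\mathrm E[e^{-\theta X}\mathbf 1_{\mathcal G}]\le1-\theta k_6+C\theta^2\le1 .
$$

Combining both ranges of $H$, one has in all states

$$
\mathrm E[e^{-\theta H'}\mathbf 1_{\mathcal G}]\le e^{-\theta H}+e^{-\theta\sqrt n/2}.
$$

Iterate this from $H^{(0)}\ge\sqrt n$ and apply Markov's inequality. The probability that $\mathcal G$ occurs in the first $i$ generations and $H^{(i)}\le\sqrt n/4$ is at most $(i+1)e^{-\theta\sqrt n/4}$. An offspring therefore reaches the apex within $g$ generations with probability at most

$$
g^2e^{-\theta\sqrt n/4}+Cg\,e^{-k_5^2n/8}.
$$

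The claim follows with $k=\theta/16$. ∎

## V. Results and Conclusions

Theorems 1 and 2 give global linear convergence for large $N$ whenever $\varphi^*(\kappa,\alpha)>0$. The following criterion is proved in Appendix E.

**Proposition 1.** Let $\kappa<1/c^2$. Then $\varphi^*(\kappa,\alpha)>0$ in each of these cases:

(i) $\alpha\le1$ and $c^2\ge\frac12+e^{1,1}$;

(ii) $\kappa=0$ and $(2-\alpha/2)\mu c^2\ge\frac12+e^{1,1}$.

The three strategies compared in [3] satisfy the inequality in (i). The values below are rounded from the tabulated moments of normal order statistics.

| Strategy | $c^2$ | $\frac12+e^{1,1}$ | Threshold $1/c^2$ |
|---|---|---|---|
| $(1,10)$ | 2.37 | 2.21 | 0.42 |
| $(2/2_I,10)$ | 1.61 | 1.46 | 0.62 |
| $(3/3_I,10)$ | 1.14 | 1.01 | 0.88 |

For $\kappa=0$, (19) reduces to $b_0=a/(2\mu)$ and $d_0=a$. These are the coefficients of the sphere model, so the sphere analogy of [3] and its scaling factor $\sqrt{1+\xi}$ are confirmed for $1\ll\xi\ll N$. The steady state, however, is not a point. The limit law of $\sigma^*/\sqrt{1+\xi}$ and the limiting rate are

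$$
p_{0,\alpha}(a)\propto a^{2\mu\beta-1}\exp\Big(\frac{2\mu(1-\alpha)c}{\alpha}\,a-\frac{a^2}{2\alpha}\Big),\qquad \varphi^*(0,\alpha)=\frac{\mu c^2}2-\frac{\mathrm E_*(a-\mu c)^2}{2\mu}. \tag{24}
$$

Thus the value $\mu c^2/2$, which [3] predicts for the optimal learning parameter, is attained for no $\alpha\in(0,\infty)$. The identity $\mathrm E_*m=0$ reads

$$
\mathrm E_*a^2=2\mu(1-\alpha)c\,\mathrm E_*a+2\mu\alpha\beta .
$$

Comparison with (1) shows that $\mathrm E_*a<a_{ss}$ for every $\alpha$. For $\tau=1/\sqrt N$, the law in (24) is a chi distribution, and

$$
\varphi^*(0,1)=\sqrt2\,c\,\frac{\Gamma(\mu\beta+1/2)}{\Gamma(\mu\beta)}-\beta .
$$

For the $(3/3_I,10)$-ES this is about $1.44$, whereas (1) gives about $1.61$.

Because $\xi$ may grow arbitrarily slowly in (2), a diagonal argument also covers large fixed $\xi$. With $\tau^2=\alpha/N$,

$$
\lim_{\xi\to\infty}\ \limsup_{N\to\infty}\ \big|N\gamma_N-\varphi^*(0,\alpha)\big|=0 .
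$$

For $0<\kappa<1/c^2$, the sphere model no longer describes the strategy. The equation for $v_*$ and, for large $\xi$, the progress $a(c-b_\kappa(a))$ appear in [3] in other variables, as intermediate approximations. Theorem 2 proves that they remain valid along the fluctuating $a$. The self-adaptation response, however, is not linear in $a$, because $d_\kappa\le\kappa^{-1/2}$. Therefore

$$
\varphi^*(\kappa,\alpha)\le\alpha\big(c/\sqrt\kappa-\beta\big).
$$

For the $(3/3_I,10)$-ES with $\tau=1/\sqrt N$ and $\xi=N/2$, this bound is about $0.66$, less than half the rate for $\xi=o(N)$. Beyond $\kappa=1/c^2$, projection delivers the exact optimizer within the time given by Theorem 3(a). Comma selection does not keep the parent there, so the best offspring should be recorded.

Several questions remain open. The exact limit for bounded $\xi$ and the critical case $\kappa=1/c^2$ have not been determined, nor has the sign of $\gamma_N$ above the threshold. No error bound in (21) is given for finite $N$ and $\xi$. It is also not known whether cumulative step size adaptation has the same threshold.

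## Appendix A. Derivation of the Sign of $\beta$

Let $Z$ be the $\mu$-th smallest of $z_2,\dots,z_\lambda$. The variable $z_1$ is among the $\mu$ smallest exactly when $z_1<Z$. Exchangeability and integration over $z_1$ give

$$
\mathrm E\Phi(Z)=\frac\mu\lambda,\qquad c=\frac\lambda\mu\mathrm E\phi(Z),\qquad e^{1,1}=-\frac\lambda\mu\mathrm E[Z\phi(Z)]. \tag{25}
$$

For $t\ge0$, one has $\Phi(t)\ge\frac12+t\phi(t)$ and $t\phi(t)<\frac14$. Thus $t\phi(t)<\Phi(t)/3$ for all real $t$, and $e^{1,1}>-\frac13$. This proves Lemma 1 for $\mu\ge3$.

The density of $Z$ is proportional to $\Phi^{\mu-1}(1-\Phi)^{\lambda-\mu-1}\phi$. Comparing its values at $t$ and $-t$ gives $e^{1,1}\ge0$ for $2\mu\le\lambda$, with strict inequality for $2\mu<\lambda$. This leaves only $(\mu,\lambda)=(2,3)$, where

$$
e^{1,1}=-3\int t\,\phi(t)^2\Phi(t)\,\mathrm dt=-\frac32\int\phi(t)^3\,\mathrm dt=-\frac{\sqrt3}{4\pi}>-\frac14 .\qquad∎
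$$

## Appendix B. Derivation of the Change of Position

Let $S$ be a fixed set of $j\ge1$ offspring. Then

$$
\Big\|\frac1j\sum_{l\in S}\tilde{\mathbf r}_l\Big\|=\sqrt{r^2+n/j}+O(1). \tag{26}
$$

Indeed, replacing each $\sigma_l$ by $1$ changes the vector by $O(\tau\sqrt n)=O(1)$. The resulting vector has the law of $\mathbf r+\mathbf w_1/\sqrt j$. Its squared norm is $r^2+n/j+O(r+\sqrt n)$, and dividing this error by $\sqrt{r^2+n/j}$ proves (26). There are finitely many sets $S$, so (26) also holds for the selected set.

In particular, $\tilde r_l=\bar r+O(1)$. Also $\tilde x_l=x+z_l+O(\tau)$. Insertion into (3) gives (9). Order statistics are 1-Lipschitz in the maximum norm, which gives (10).

For $a\le A$, one has $x\ge n/A$. Omitting the positive part in $(x+b+z_l)_+$ then causes an error of at most $(|z_l|-x)_+\le z_l^2/x=O(1/n)$.

Since $\vartheta\bar r=\min(\bar r,\delta x)$, the distance between the repaired radial vector of offspring $l$ and $\vartheta\tilde{\mathbf r}_l$ is

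$$
|\min(\tilde r_l,\delta q_l)-\vartheta\tilde r_l|\le2|\tilde r_l-\bar r|+\delta|q_l-x|=O(1+\delta b).
$$

Averaging over the selected set and using (26) with $j=\mu$ proves (11). ∎

## Appendix C. Derivation of the Self-Adaptation Response

The bound on $|\Lambda|$ is immediate from $\Lambda=\ln\langle e^{\tau\eta}\rangle$. For a given selected set, the third derivative of $t\mapsto\ln\langle e^{t\eta}\rangle$ is at most $8\max_l|\eta_l|^3$ in absolute value. Hence

$$
\psi_1=n\tau^2\Big(\frac{\mathrm E\langle\eta\rangle}\tau+\frac12\mathrm E\big[\langle\eta^2\rangle-\langle\eta\rangle^2\big]\Big)+O(\tau). \tag{27}
$$

The first expectation is computed by Gaussian integration by parts (Stein's identity). This takes the place of the series expansion used in [3] and [6].

Let $Y$ be the $\mu$-th smallest of $q_2,\dots,q_\lambda$. Given all offspring, the first one is selected with probability $\omega\mathbf 1\{q_1\le Y\}$, almost surely. Here $\omega=1$ if $Y>0$. If $Y=0$ and $i$ of the other offspring lie at the apex, then $\omega=\mu/(i+1)$. Both $Y$ and $\omega$ are independent of the first offspring.

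By (4), $q_1\le Y$ is equivalent to

$$
z_1\le\zeta:=e^{-\tau\eta_1}\big(Y-x-\delta(\tilde r_1-\delta Y)_+\big).
$$

Put $I=\mathbf 1\{\tilde r_1>\delta Y\}$ and $R=\tilde{\mathbf r}_1^{\mathsf T}\mathbf w_1/\tilde r_1$, so that $|R|\le\|\mathbf w_1\|$. Almost everywhere, $\partial\zeta/\partial\eta_1=-\tau(\zeta+\delta IR)$, and $\Phi(\zeta)$ is Lipschitz in $\eta_1$. Therefore

$$
\mathrm E\langle\eta\rangle=\frac\lambda\mu\mathrm E[\eta_1\omega\Phi(\zeta)]=-\tau\frac\lambda\mu\mathrm E\big[\omega\phi(\zeta)(\zeta+\delta IR)\big].
$$

Now $R\tilde r_1=\mathbf r^{\mathsf T}\mathbf w_1+\sigma_1\|\mathbf w_1\|^2=n+O(r+\sqrt n)$ and $R(\bar r-\tilde r_1)=O(\sqrt n)$. Adding these and dividing by $\bar r$ gives $R=n/\bar r+O(1)$. Thus

$$
\frac{\mathrm E\langle\eta\rangle}\tau=-\frac\lambda\mu\mathrm E[\omega\zeta\phi(\zeta)]-\frac{\delta n}{\bar r}\,\frac\lambda\mu\mathrm E[\omega\phi(\zeta)I]+O(\delta). \tag{28}
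$$

The first term is bounded. The second lies in $[-CB,0]$. To see this, note that $\delta n/\bar r\le\delta\sqrt n$ always, and distinguish two cases.

- If $\bar r\ge\delta x/2$, then $\delta n/\bar r\le2a$.
- If $\bar r<\delta x/2$, then $b=0$. The event $I=1$ requires the $O(1)$ variable $\tilde r_1-\bar r+\delta(x-Y)$ to exceed $\delta x/2$. So $\mathrm EI\le C/(\delta x)$, and $(\delta n/\bar r)\mathrm EI\le Ca$.

This proves (12).

Now let $a\le A$. Lemma 2 gives $Y=x+b+Z+O(\epsilon)$, with $Z$ as in Appendix A. Hence

$$
\Pr[\omega=1]=1-o(1),\qquad \tilde r_1-\delta Y=\bar r-\delta x+O(1),\qquad \zeta=Z+O(\epsilon).
$$

By (25), the first term of (28) is $e^{1,1}+o(1)$. If also $b\ge b_0$, then $\bar r-\delta x\ge b_0/\delta$. In that case $\Pr[I=1]=1-o(1)$ and $\delta n/\bar r\le A$, so the second term is $-c\,\delta n/\bar r+o(1)$.

Finally, the gap $z_{\mu+1:\lambda}-z_{\mu:\lambda}$ is positive and has a fixed law. By Lemma 2, the selected offspring are those with the $\mu$ smallest $z_l$ with probability $1-o(1)$. The latter set is independent of the $\eta_l$. Therefore

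$$
\mathrm E\langle\eta^2\rangle=1+o(1),\qquad \mathrm E[\langle\eta\rangle^2]=1/\mu+o(1).
$$

Together with (27), (28), and $\Lambda=\tau\langle\eta\rangle+O(\tau^2)$, this proves (13) and (14). ∎

## Appendix D. Derivation of the Change of a Function of the State

By Lemma 2, $D=O(1+\delta\sqrt n)=O(\epsilon\sqrt n)$. Expanding the exact relation $h'=(h+D/n)e^{-\Lambda}$ gives

$$
n\mathrm E\Delta h=\mathrm ED-h\psi_1+\tfrac12h\psi_2+O(\epsilon(1+h)),\qquad \Delta h=-h\Lambda+O\big(\epsilon(1+h)/\sqrt n\big).
$$

The second formula implies $\Delta h=O((1+h)/\sqrt n)$ and

$$
n\mathrm E(\Delta h)^2=h^2\psi_2+O(\epsilon(1+h)^2).
$$

The exact relation also gives

$$
\frac{1+h}{1+h'}\le e^{|\Lambda|}+\frac{|D|}n=O(1).
$$

The remainder in the second-order Taylor formula for $F(h')$ is therefore bounded by

$$
C\big(1+\min(h,h')\big)^{p-3}|\Delta h|^3=O\big((1+h)^pn^{-3/2}\big).
$$

This proves (16).

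Projection onto the cone is nonexpansive and fixes the parent, so $|r'-r|\le\|\mathbf x'-\mathbf x\|=O(\sqrt n)$. Hence $\hat D=O(\epsilon\sqrt n)$. Since $\hat h'=(\hat h+\hat D/n)e^{-\Lambda}$, the same argument applies to $\hat h$. ∎

## Appendix E. Derivation of the Positivity of the Rate

The function $d_\kappa$ is increasing, because $d_\kappa^{-2}=\kappa+v_*/a^2$. The factorization

$$
b_\kappa=d_\kappa\cdot\frac1{\mu v_*}\cdot\frac{\rho}{1+\rho}
$$

shows that $b_\kappa$ is increasing and that $b_\kappa<d_\kappa$. Since $\kappa<1/c^2$, there is $a_1>0$ with $b_\kappa(a_1)=c$.

Put $\chi(a)=(1-a/a_1)_+$. Integration by parts in (20) gives

$$
\mathrm E_*\Big[\chi m+\frac\alpha{2\mu}a\chi'\Big]=0 .
$$

Adding this to the first expression in (21) yields

$$
\varphi^*=\mathrm E_*\Big[\frac a{a_1}Q(a)\mathbf 1\{a<a_1\}\Big]+\alpha\,\mathrm E_*\big[(c\,d_\kappa-\beta)\mathbf 1\{a\ge a_1\}\big],
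$$

where

$$
Q(a)=\alpha\big(c\,d_\kappa-\tfrac12-e^{1,1}\big)+(a_1-a)(c-b_\kappa).
$$

It suffices to show that $Q\ge0$ on $(0,a_1)$ and that $c\,d_\kappa>\beta$ on $[a_1,\infty)$.

*Case (i).* For $a\ge a_1$, one has $c\,d_\kappa>c^2>\beta$. For $a<a_1$ with $d_\kappa(a)\ge c$, both terms of $Q$ are nonnegative.

It remains to consider $a<a_1$ with $d_\kappa(a)<c$. Let $\rho_1=\rho(\kappa a_1^2)$. Then $a<c\rho_1$, while $b_\kappa(a_1)=c$ and $\mu v_*\ge1$ give $a_1\ge c(1+\rho_1)$. Thus $a_1-a\ge c\ge\alpha c$. Since $c-b_\kappa\ge c-d_\kappa>0$,

$$
Q(a)\ge\alpha\big(c^2-\tfrac12-e^{1,1}\big)\ge0 .
$$

*Case (ii).* Here $a_1=2\mu c$. For $a\ge a_1$, one has $c\,d_0\ge2\mu c^2>\beta$. The quadratic

$$
Q(a)=\alpha\big(ca-\tfrac12-e^{1,1}\big)+\frac{(2\mu c-a)^2}{2\mu}
$$

has the minimum $\alpha\big((2-\alpha/2)\mu c^2-\frac12-e^{1,1}\big)$, which is nonnegative by assumption. ∎
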